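# A Tight ETH Bound for Fixing Seeded Knockout Tournaments With Small Feedback Vertex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The organizers of a knockout tournament can often choose its winner by choosing the bracket. Without seeds, whether a given player can be made the winner is decidable in time $k^{O(k)}n^{O(1)}$ when all but $k$ of the $n$ players are linearly ordered by strength. We show that this tractability does not survive seeding: assuming the Exponential Time Hypothesis (ETH), no algorithm for tournaments with $s$ seeds runs in time $f(k)s^{o(k)}n^{O(1)}$ for any function $f$. The exponent of $s$ is tight up to a constant factor, as we give an algorithm with running time $(sk)^{O(k)}n^{O(1)}$. By contrast, the seeded problem remains fixed-parameter tractable in the feedback arc set number. We also prove that if half of the players are seeds with prescribed positions, as in snooker, the problem is W[1]-hard with respect to $k$.

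## 1 Introduction

In a knockout tournament, the players are placed in a bracket and the loser of each match leaves the competition. Different brackets can produce different champions, so an organizer who can predict the matches may try to help a favorite player. Deciding whether this is possible is the *tournament fixing problem (TFP)* [Vu et al., 2009; Vassilevska Williams, 2010].

Although TFP is NP-complete [Aziz et al., 2018], it is tractable when the match outcomes are close to a ranking. Ramanujan and Szeider [2017] showed that it is fixed-parameter tractable (FPT) in the *feedback arc set number*, the least number of upsets with respect to a ranking, and Gupta et al. [2018] improved their running time. Zehavi [2023] subsumed these results with an algorithm that runs in time $k^{O(k)}n^{O(1)}$. Here $k$ is the *feedback vertex set number*, the least number of players whose removal leaves no cycles. More recently, TFP was shown to be FPT in the number of players who beat the favorite [Wang et al., 2026; Liu et al., 2026]. Feedback arc sets have also been exploited when certain matches must be scheduled [Gupta et al., 2024] and when outcomes are uncertain [Blažej et al., 2024].

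None of these algorithms accounts for *seeds*, the players who must be kept apart in the early rounds. Manurangsi and Suksompong [2022] introduced TFP with seeds, and their complexity results for it mirror those for the non-seeded problem. The problem remains NP-complete, and the $2^n n^{O(1)}$-time algorithm of Kim and Vassilevska Williams [2015] extends to any number of seeds with the same bound. How far can this agreement be pushed? Can the parameterized algorithms also accommodate seeds at no extra cost?

### 1.1 Our Results

We show that they cannot all do so, and we determine the cost of seeds for the feedback vertex set number. To our knowledge, these are the first results that separate the complexity of seeded and non-seeded TFP. Table 1 gives a summary.

In Section 3, we prove our main result: under ETH, TFP with $s$ seeds cannot be solved in time $f(k)s^{o(k)}n^{O(1)}$ for any function $f$. This holds for $s=n/2$, and also for $s=n^{1/a}$ with any fixed integer $a\ge2$. We also observe that four seeds make TFP NP-complete even when only one player beats the favorite.

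In Section 4, we show that the lower bound is tight by giving an algorithm with running time $(sk)^{O(k)}n^{O(1)}$. Hence Zehavi's tractability result extends to $n^{o(1)}$ seeds, but under ETH it does not extend to $n^{\varepsilon}$ seeds for any $\varepsilon>0$. Moreover, the lower bound cannot be transferred to the feedback arc set number, for which we give an FPT algorithm that handles any number of seeds.

Finally, in Section 5, we consider the stricter seeding used in snooker, which Manurangsi and Suksompong proposed for future study. Here $n/2$ seeds have prescribed positions. We show that the problem is W[1]-hard with respect to $k$, and that under ETH its complexity for fixed $k$ is $n^{\Theta(k)}$.

| Parameter | Non-seeded (prior work) | Seeded (this paper) |
|---|---|---|
| Feedback vertex set number $k$ | $k^{O(k)}n^{O(1)}$ | No $f(k)s^{o(k)}n^{O(1)}$ under ETH (Theorem 3.1); $(sk)^{O(k)}n^{O(1)}$ (Theorem 4.1) |
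| Feedback arc set number $\alpha$ | $\alpha^{O(\alpha)}n^{O(1)}$ | $\alpha^{O(\alpha)}n^{O(1)}$ (Theorem 4.2) |
| Indegree of the favorite | FPT | NP-complete for indegree $1$ and $s=4$ (Proposition 3.4) |

*Table 1: The complexity of TFP with and without seeds.*

## 2 Preliminaries

We use the model of Manurangsi and Suksompong [2022]. There are $n=2^r$ players, one of whom is the desired winner $x$. A *tournament graph* $T$ specifies the outcome of every match, and $u\succ v$ means that $u$ beats $v$. A *bracket* places the players on the leaves of the complete binary tree of height $r$, where leaves have height $0$. Each internal node is won by the winner of the match between the winners of its children. Swapping the two child subtrees of a node, which we call a *flip*, does not change the matches played. Logarithms have base $2$, and $[t]=\{1,\dots,t\}$.

The number of seeds is a power of two $s$ with $2\le s\le n/2$, and we write $d=\log(n/s)$. For each $i\in[\log s]$, the top $2^i$ seeds must lie in different subtrees of height $r-i$. It is convenient to express this through *tiers*. Seeds $1$ and $2$ have tier $r-1$, seeds $2^{i-1}+1,\dots,2^i$ have tier $r-i$ for $2\le i\le\log s$, and unseeded players have tier $0$. A bracket is then *valid* if it satisfies the following condition.

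> **(V)** For every $d\le h\le r-1$, each subtree of height $h$ contains exactly one player of tier at least $h$.

TFP asks whether $x$ wins under some valid bracket. In the *non-seeded* version, every bracket is valid.

Number the leaves $0,\dots,n-1$ from left to right. The tier of leaf $p$ is the largest $h\in\{d,\dots,r-1\}$ such that $2^h$ divides $p$, or $0$ if there is none. A bracket is *canonical* if every player has the same tier as its leaf.

**Lemma 2.1.** *Every canonical bracket is valid, and every valid bracket can be made canonical by flips.*

*Proof.* A subtree of height $h$ has exactly one leaf divisible by $2^h$, namely its leftmost leaf. This gives the first claim. In a valid bracket, every proper subtree that contains a seed has a unique player of highest tier. Flip so that this player is always in the left child. Then, for $d\le h\le r-1$, the players of tier at least $h$ occupy exactly the leftmost leaves of the subtrees of height $h$. ∎

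A *feedback vertex set* (resp., *feedback arc set*) is a set of players (resp., edges) whose removal makes $T$ acyclic. If the smallest such set has size $k$, it can be found in time $3^kn^{O(1)}$ [Cygan et al., 2015]. When the players in a subtree are linearly ordered by $\succ$, the strongest of them wins that subtree. A problem is *FPT* in $k$ if it can be solved in time $f(k)n^{O(1)}$ for some function $f$.

ETH asserts that, for some $\varepsilon>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\varepsilon N})$. By the sparsification lemma, ETH implies the same statement with the number of clauses in place of $N$ [Impagliazzo et al., 2001].

## 3 Hardness Results

In this section, we establish the following lower bound.

**Theorem 3.1.** *Assume ETH. There is a constant $c>0$ with the following property. Consider TFP restricted to $s=n/2$, or to $s=n^{1/a}$ for a fixed integer $a\ge2$. For every sufficiently large fixed $k$, the instances with a feedback vertex set of size at most $k$ cannot be solved in time $O(s^{ck})$. In particular, there is no algorithm with running time $f(k)s^{o(k)}n^{O(1)}$.*

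We first describe the idea. A player who wins many rounds faces the winners of subtrees of sizes $1,2,4,\dots$. A strong opponent is useful because other strong players can be hidden in its subtree. If the opponents and the hidden players are linearly ordered and there are no seeds, it is therefore best to give the larger subtrees to the stronger opponents. Seeds can forbid this.

We use tiers to confine each opponent to two consecutive rounds. Four special players can then encode a separate Boolean variable in every pair of rounds, according to how they share eight opponents. Thus $k$ special players encode $\Omega(k\log(s/k))$ variables. Each clause becomes a batch of unseeded players, and there is enough room to hide the batch only if the clause is satisfied.

### 3.1 Layered Formulas

Call a CNF formula *layered* if it has an even number of variables and its clauses, which are nonempty, are divided into three layers as follows. Each variable occurs exactly once in each layer, positively in layers $1$ and $3$ and negatively in layer $2$.

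A layered formula can be padded to any larger even number of variables without affecting satisfiability. To add two variables $y,y'$, put $y\vee y'$ in layers $1$ and $3$ and $\neg y\vee\neg y'$ in layer $2$.

**Lemma 3.2.** *Assume ETH. There is a constant $\delta>0$ such that satisfiability of layered formulas with $N$ variables cannot be decided in time $O(2^{\delta N})$.*

*Proof.* We use cycles of implications, as in Tovey [1984]. Take a 3-CNF formula with $m$ clauses. After eliminating pure literals, every variable occurs with both signs.

For a variable $z$ with $t$ occurrences, create variables $y_1,\dots,y_{2t}$, with indices taken modulo $2t$. For $i\in[t]$, put $\neg y_{2i-1}\vee\neg y_{2i}$ in layer $2$ and $y_{2i}\vee y_{2i+1}$ in layer $3$. These clauses hold exactly when $y_1,\neg y_2,y_3,\neg y_4,\dots$ all have the same value, which we regard as the value of $z$.

Replace the $i$th occurrence of $z$ by $y_{2i-1}$ if it is positive and by $y_{2i}$ if it is negative. Put the resulting clauses in layer $1$. For each $z$, also put the disjunction of its $t$ unused new variables in layer $1$. This disjunction contains both an odd and an even index, so it is implied by layers $2$ and $3$. We obtain an equisatisfiable layered formula with at most $6m$ variables. ∎

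### 3.2 Main Reduction: Proof of Theorem 3.1

**Lemma 3.3.** *Let $g$ be a power of two, let $L,d\ge1$ be integers, and let $\varphi$ be a layered formula with $gL$ variables. Put $s=8g\cdot4^L$ and $n=2^ds$. In time $n^{O(1)}$, one can construct a TFP instance with $n$ players, $s$ seeds, and a feedback vertex set of size $8g$, in which $x$ is seed $1$ and can win if and only if $\varphi$ is satisfiable.*

*Proof.* Let $R=d+2L$, and call the $8g$ subtrees of height $R$ *sections*. Divide the variables into $g$ groups of size $L$, and number each group $0,\dots,L-1$. For a variable $y$ with number $j$, put
$$h_y=d+2j,\qquad w_y=2^{h_y}-2^{h_y-d}\ge1 .$$
In a valid bracket, subtrees of heights $h_y$ and $h_y+1$ contain $w_y$ and $2w_y$ unseeded players, respectively.

**Players.** There are four kinds of players.

- The top $4g$ seeds are *hosts*, and $x$ is seed $1$. Their tiers exceed $R$. Each group of variables is assigned four hosts, numbered $1$ to $4$.
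- The next $4g$ seeds are *rivals*, one for each host. They have tier $R$.
- Each variable $y$ has eight *captains* $y^1,\dots,y^8$, all of tier $h_y$. This uses $8g$ of the $n/2^{h_y+1}\ge16g$ seeds in that tier. There are also $4gd$ unseeded *spare captains*.
- All other players, seeded or not, are *fillers*.

**Outcomes.** Let
$$I_1=\{1,2,3\},\quad I_2=\{2,4,6\},\quad I_3=\{3,5,7\},\quad I_4=\{6,7,8\}.$$
Host $e$ of a group beats its own rival, all spare captains, and each $y^i$ with $y$ in that group and $i\in I_e$. It loses to every other non-host. The host $x$ beats all other hosts, and the rivals beat all captains and fillers. The remaining outcomes among hosts and among rivals are arbitrary.

List the clauses as $C_1,\dots,C_M$ in nondecreasing order of layer. The captains and fillers are linearly ordered as follows, strongest first, with ties broken arbitrarily.

1. First come the captains $y^1$ of all variables.
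2. For $t=1,\dots,M$ in turn, let $\ell$ be the layer of $C_t$. Append the captains $y^{2\ell}$ of the variables in $C_t$, then a set $X_t$ of unseeded fillers, and then the captains $y^{2\ell+1}$ of the variables in $C_t$.
3. Append all captains $y^8$, then the spare captains, and then the remaining fillers.

Thus the hosts and rivals form a feedback vertex set of size $8g$, and $y^1\succ\dots\succ y^8$ for every $y$.

It remains to choose the sizes of the sets $X_t$. Let $i_t(y)$ be the number of captains of $y$ that precede $X_t$. If $C_t$ is in layer $\ell$, this number is $2\ell$ when $y$ occurs in $C_t$, and $2\ell-1$ or $2\ell+1$ otherwise. With $W=(n-s)/2$, we require
$$|X_1|+\dots+|X_t|=D_t:=W+1+\sum_y w_y\left(i_t(y)+\left\lceil \frac{i_t(y)}2\right\rceil\right).$$
The sequence $D_t$ is nondecreasing. Since $i_t(y)\le7$, we have $D_t\le W+12\sum_yw_y$. Counting the unseeded players in $4g$ sections gives
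$$W=4g\Big(2^d-1+\sum_{h=d}^{R-1}(2^h-2^{h-d})\Big)\ge4gd+12\sum_yw_y .$$
Hence the number of unseeded fillers, which is $2W-4gd$, is at least $D_M$, and the sets $X_t$ exist.

**Encoding a variable.** There are exactly two ways to split $[8]$ into four pairs so that pair $e$ is contained in $I_e$. Indeed, $1,4,5,8$ must belong to pairs $1,2,3,4$, respectively, and the partner of $1$ determines the rest. We name the two splits
$$\text{true}:\ \{1,3\},\{2,4\},\{5,7\},\{6,8\};\qquad\text{false}:\ \{1,2\},\{4,6\},\{3,5\},\{7,8\}.$$
The number of pairs that intersect $[i]$ is as follows.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| true | 1 | **2** | 2 | 2 | 3 | **4** | 4 |
| false | 1 | 1 | 2 | **3** | 3 | 3 | 4 |

The bold entries equal $\lceil i/2\rceil+1$, and the others equal $\lceil i/2\rceil$. The entry for $i=2\ell$ is bold exactly when the variable's literal in layer $\ell$ is true.

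Suppose that we fix a truth assignment, and that each pair of captains of $y$ in the corresponding split receives one subtree of height $h_y$ and one of height $h_y+1$. The number of captains among $y^1,\dots,y^i$ who receive a larger subtree is at most the table entry. Define the *room at $t$* to be $W$ plus the number of places for unseeded players in the subtrees of the captains preceding $X_t$. Then
$$\text{room at }t\ \le\ D_t-1+\sum_{y\text{ has a true literal in }C_t}w_y, \tag{1}$$
with equality if the stronger captain of every pair receives the larger subtree.

We now show that $x$ can win if and only if $\varphi$ is satisfiable. For a host $u$ and $0\le h<R$, let $H(u,h)$ be the sibling of the subtree of height $h$ that contains $u$. We call it a *pocket* of $u$.

($\Rightarrow$) Consider a valid bracket won by $x$. By (V), each section contains exactly one host or rival, and the sibling of a host's section contains a rival. Every rival wins its section. Therefore, each player who survives round $R+1$ is either a rival or a host who has just beaten its own rival. Every surviving rival beats every surviving host, so if any rival survived, a rival would win the tournament. It follows that every host wins its section.

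The pockets contain only captains and fillers, and hosts lose to fillers, so every pocket is won by a captain. There are $4gR$ pockets and $8gL+4gd=4gR$ captains. Hence every captain wins a pocket.

A pocket $H(u,h)$ cannot contain a player of tier $h'>h$, since that player and $u$ would violate (V) at height $h'$. For each $0\le j<L$, there are $8g(L-j)$ captains of tier at least $d+2j$, and equally many pockets of height at least $d+2j$. These captains therefore win exactly these pockets. Consequently, the captains of tier $d+2j$ win exactly the pockets of heights $d+2j$ and $d+2j+1$.

In particular, the eight captains of $y$ win the pockets of heights $h_y$ and $h_y+1$ of the four hosts of its group. Each of these hosts meets two of them and beats both, so they form the true split or the false split. Assign $y$ the corresponding value.

Fix $t$. Each player in $X_1\cup\dots\cup X_t$ lies either in a rival's section or in a pocket won by a captain preceding $X_t$. The rivals' sections contain $W$ unseeded players in total. Hence the room at $t$ is at least $D_t$, and (1) shows that $C_t$ has a true literal.

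($\Leftarrow$) Given a satisfying assignment, we build a canonical bracket. Put the hosts on leaves of their tiers. If a host $u$ is on leaf $p$, put its rival on leaf $p+2^R$. Put one spare captain in each pocket of height less than $d$; all leaves of these pockets have tier $0$.

Split the captains of each variable $y$ among the four hosts of its group according to the value of $y$. For the pair given to the host on leaf $p$, put the weaker captain on leaf $p+2^{h_y}$ and the stronger captain on leaf $p+3\cdot2^{h_y}$. Both leaves have tier $h_y$, and they lie in that host's pockets of heights $h_y$ and $h_y+1$, respectively.

Equality now holds in (1), so the room at every $t$ is at least $D_t$. The leaves counted by the room at $t$ are still empty, and they are also counted at $t+1$. We can thus place $X_1,\dots,X_M$ in this order so that each of their players is in a rival's section or in the pocket of a stronger captain. Put the remaining fillers on the remaining leaves of their tiers.

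Every captain wins its pocket. Every host therefore wins its section and then beats its rival. Only hosts remain after that, and $x$ beats all of the others. ∎

*Proof of Theorem 3.1.* Let $c=\delta/32$, with $\delta$ as in Lemma 3.2. Fix $k\ge16$, and let $g$ be the largest power of two with $8g\le k$. Then $g$ is even and $g>k/16$. Given a layered formula with $N$ variables, put $L=\lceil N/g\rceil$ and pad the formula to $gL$ variables. We apply Lemma 3.3, in which
$$s=8g\cdot4^L\le4k\cdot2^{32N/k}.$$
Choose $d=1$ to obtain $s=n/2$, or $d=(a-1)\log s$ to obtain $s=n^{1/a}$. The construction takes time $s^{O(1)}$ with an exponent independent of $k$, which is $O(2^{\delta N})$ if $k$ is sufficiently large. An algorithm with running time $O(s^{ck})=O(2^{\delta N})$ would then contradict Lemma 3.2. ∎

### 3.3 Kings of High Outdegree

A *king* is a player who can reach every other player by a path of length at most two. Manurangsi and Suksompong [2022] showed that with seeds, a king of outdegree $n-2$ may be unable to win. Combining their example with the padding idea from their NP-hardness proof shows that this case is also computationally hard.

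**Proposition 3.4.** *Consider instances in which $x$ is seed $1$ and is a king of outdegree $n-2$. For $s=4$, TFP is NP-complete on these instances. For $s=n/2$, Theorem 3.1 continues to hold on these instances, with a smaller constant $c$.*

*Proof.* Start with an instance that has $m=2^r$ players and desired winner $x_0$. It is either non-seeded, or has $m/2$ seeds with $x_0$ as seed $1$. Add players $x$ and $z$ and $3m-2$ dummies. Player $x$ beats everyone except $z$, and $z$ beats everyone except $x_0$. The dummies are linearly ordered and beat all original players. Then $x$ is a king who loses only to $z$, and adding $z$ to an old feedback vertex set gives a new one.

The top four seeds are $x$, $z$, $x_0$, and a dummy, in this order. If the original instance is non-seeded, there are no further seeds. Otherwise there are $2m$ seeds: the other original players keep their tiers, and dummies take the remaining seed numbers.

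($\Rightarrow$) If $x$ wins, then $x_0$ eliminates $z$, so $x_0$ wins its quarter. This quarter contains neither $x$ nor $z$. It contains no dummy either, since otherwise a dummy would win it. It is therefore a valid winning bracket for $x_0$ in the original instance.

($\Leftarrow$) Take a winning bracket for $x_0$, flipped so that $x_0$ is leftmost and, in the seeded case, so that it is canonical. Use it as the second quarter, put $z$ on leaf $0$, and complete the bracket canonically. Then $x_0$ beats $z$ in the semifinal and loses to $x$ in the final.

The two claims follow from the NP-hardness of non-seeded TFP [Aziz et al., 2018] and from the proof of Theorem 3.1. Membership in NP is clear. ∎

## 4 Algorithmic Results

We now show that Theorem 3.1 has the right exponent, and that it has no analogue for feedback arc sets. Both algorithms begin by guessing what happens to a few special players, an approach that goes back to Ramanujan and Szeider [2017]. Our skeleton below is the "blueprint subtree" of Blažej et al. [2024].

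Let $F$ be a feedback vertex set that contains $x$, and let $q=|F|$. Players outside $F$ are *regular*. A *plan* gives each $u\in F$ a *run* $P_u$, which is a path going upward from a leaf. We require that

- the runs are disjoint and $P_x$ ends at the root;
- $u\succ u'$ whenever the parent of the top node of $P_{u'}$ lies on $P_u$.

A bracket *follows* the plan if each $u\in F$ wins exactly the nodes of $P_u$. Player $x$ wins if and only if the bracket follows some plan.

The *skeleton* $K$ of a plan consists of the leaves of the runs and all their ancestors. Let $K_0$ be the set of nodes in $K$ that are on no run. A *pocket* is a maximal subtree disjoint from $K$. There are at most $qr$ pockets, and they will hold exactly the regular players. A pocket whose parent lies on $P_u$ is a *pocket of $u$*.

We will absorb powers of $r=\log n$ using the standard estimate
$$(r+1)^j\le j!\,e^{r+1}\le 3j^jn^2. \tag{2}$$

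### 4.1 Feedback Vertex Sets

**Theorem 4.1.** *For any $n$ and $s$, TFP on instances with a feedback vertex set of size $k\ge1$ can be solved in time $(sk)^{O(k)}n^{O(1)}$.*

We process the regular players from strongest to weakest. Pockets without seeds can be handled greedily, in the spirit of Gupta et al. [2018] and Zehavi [2023]. For the other pockets, we keep track of which ones have been used.

*Proof.* Compute $F$ with $q\le k+1$. By Lemma 2.1, we may look for a canonical bracket. Call a leaf *seeded* if its tier is positive, and call a pocket *plain* if it has no seeded leaf.

**Enumerating plans.** Choose the leaves of the players in $F$ one at a time, each of the correct tier. A seeded player has at most $s$ options. For an unseeded player, let $Y$ be the union of the paths to the root from the seeded leaves and the previously chosen leaves. The player lies in a maximal subtree disjoint from $Y$. There are at most $|Y|\le(s+q)(r+1)$ such subtrees, and flips inside the subtree move the player to its leftmost leaf. Each run has at most $r+1$ possible lengths. Thus it suffices to try at most $((s+q)(r+1)^2)^q$ plans. Fix one of them.

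**Sorting plain pockets.** If some canonical bracket follows the plan, then there is one in which, for each $u$, larger plain pockets of $u$ have stronger winners. To see this, let $H$ and $H'$ be plain pockets of $u$ such that $H$ is larger but has the weaker winner. Exchange the players in $H'$ with an equally large set of players in $H$ that includes the winner of $H$. This swaps the winners of the two pockets and changes no winner in $K$. Repeating this step sorts the winners.

**The dynamic program.** Let $v_1\succ\dots\succ v_m$ be the regular players. A *state* is a pair $(Z,O)$, where $Z\subseteq K_0$ and $O$ is a set of pockets of players in $F$. A pocket is *open* if it belongs to $O$ or its parent belongs to $Z$. We start from $(\emptyset,\emptyset)$. In step $t=1,\dots,m$, we make one of the following moves.

- **(a)** Leave the state unchanged.
- **(b)** Add to $O$ a new pocket $H$ of some $u$ with $u\succ v_t$. The pocket must contain a leaf of the tier of $v_t$. If $H$ is plain, all larger plain pockets of $u$ must already be in $O$.
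- **(c)** Add to $Z$ an upward path $Q\subseteq K_0\setminus Z$ that satisfies three conditions:
  - its bottom node is the parent of a pocket $H$ containing a leaf of the tier of $v_t$;
  - the parent of its top node is in $Z$, or lies on a run $P_u$ with $u\succ v_t$;
  - $v_t\succ u'$ whenever $P_{u'}$ ends at a child of a node in $Q$.

After step $t$, we require the following *capacity condition*: in every tier, the open pockets have at least as many leaves as there are players among $v_1,\dots,v_t$. We accept if some sequence of $m$ moves ends with $Z=K_0$. We claim that this happens if and only if a canonical bracket follows the plan.

($\Rightarrow$) Given an accepting sequence, put each $u\in F$ on the leaf of its run and place the regular players in order. In moves (b) and (c), the pocket $H$ was not open before and is still empty, so we put $v_t$ on a leaf of its tier in $H$. In move (a), the capacity condition provides an empty leaf of the right tier in an open pocket. All leaves are eventually filled, so all pockets become open. In moves (b) and (c), $v_t$ is the first player placed in $H$, and hence wins $H$.

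We check by induction on height that $u$ wins the nodes of $P_u$, and that $v_t$ wins the nodes added to $Z$ in step $t$. At each internal node of $K$, the intended winner wins one child. We must show that it beats the winner of the other child.

Suppose that the node is on $P_u$. The other child is the top of another run, the root of a pocket added by (b), or the top of a path added by (c). In these three cases, $u$ beats its winner by the definition of a plan, of move (b), and of move (c), respectively.

Suppose instead that the node was added to $Z$ in step $t$. If the other child is the top of a run, the last condition of (c) applies. If it is the root of a pocket, that pocket opened in step $t$ and contains only players weaker than $v_t$. Otherwise it is the top of another path added to $Z$. By the second condition of (c), that path was added after step $t$, so its winner is weaker than $v_t$.

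($\Leftarrow$) Take a canonical bracket that follows the plan and has sorted plain pockets. Let $Z_t$ consist of the nodes of $K_0$ won by $v_1,\dots,v_t$. Let $O_t$ consist of the pockets of players in $F$ won by $v_1,\dots,v_t$.

If $v_t$ wins a pocket of some $u$, it then loses to $u$, and step $t$ is a move (b). If $v_t$ wins some nodes of $K_0$, these nodes form an upward path starting at the parent of its pocket. At the parent of the top node, $v_t$ loses to a player in $F$ or to an earlier regular player, so step $t$ is a move (c). Otherwise, step $t$ is a move (a).

For the capacity condition, consider the pocket containing $v_j$, where $j\le t$. If it is a pocket of some $u$, its winner is at least as strong as $v_j$, so it is in $O_t$. Otherwise, its parent is won by a regular player at least as strong as $v_j$, so the parent is in $Z_t$. Hence $v_1,\dots,v_t$ all lie in open pockets. Finally, $Z_m=K_0$.

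**Running time.** In a reachable state, the parent of every node in $Z$ is in $Z$ or on a run. If we walk down within $K$ from a node of $K_0\setminus Z$, we therefore stay in $K_0\setminus Z$ until we reach the top of a run. So $Z$ is determined by the number of consecutive nodes of $K_0\setminus Z$ directly above each run. This gives at most $(r+1)^q$ possibilities.

A player $u\in F$ has at most $\log s$ pockets of height at least $d$. Its other pockets lie in a single subtree of height $d$, so at most one of them is not plain. Its plain pockets are opened in a fixed order. There are thus at most $(2s(r+1))^q$ possibilities for $O$.

Each state has polynomially many moves. Exploring the reachable states for all plans takes time
$$\big(2s(s+q)(r+1)^4\big)^q\,n^{O(1)},$$
which is $(sk)^{O(k)}n^{O(1)}$ by (2). ∎

Suppose that $s\le\sigma(n)$ for a fixed function $\sigma(n)=n^{o(1)}$. Then the factor $s^{O(k)}$ is at most $n$ unless $n$ is bounded in terms of $k$, so TFP is FPT in $k$. By Theorem 3.1, this fails under ETH for $\sigma(n)=n^\varepsilon$ with any $\varepsilon>0$.

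### 4.2 Feedback Arc Sets

In our reduction, a host beats the captains but loses to the fillers ranked between them, which creates many upsets. When there are few upsets, the tiers can be handled one at a time.

**Theorem 4.2.** *For any $n$ and $s$, TFP on instances with a feedback arc set of size $\alpha\ge1$ can be solved in time $\alpha^{O(\alpha)}n^{O(1)}$.*

*Proof.* Compute a ranking with at most $\alpha$ upsets. Let $F$ consist of $x$ and the players involved in these upsets, so $q\le2\alpha+1$. Every match involving a regular player agrees with the ranking.

This time we do not insist on canonical brackets, so all flips are available. We place the first player of $F$ on leaf $0$ and enumerate plans as before, ignoring tiers and seeded leaves. This gives at most $(q(r+1)^2)^q$ plans. Fix one.

**Conditions on pockets.** The *boss* of a pocket is the player whose run is met first when going upward from it. A pocket *feeds* an ancestor $\nu\in K_0$ if the path from the pocket's parent to $\nu$ lies in $K_0$. For $u\in F\setminus\{x\}$, let $\pi_u$ be the parent of the top of $P_u$.

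Whenever $\pi_u\in K_0$, guess a pocket $H_u$ that feeds $\pi_u$, and discard the plan if there is none. For each guessed pocket $H$, also guess a tier $\tau(H)$. There are at most $(qr^2)^q$ guesses. Consider brackets that put each $u\in F$ on the leaf of its run and satisfy the following conditions.

- **(i)** Each regular player loses to the boss of its pocket.
- **(ii)** Each guessed pocket $H$ contains a player of tier $\tau(H)$ who beats every $u$ with $H_u=H$.

A bracket that follows the plan satisfies these conditions for some guess. For (i), the boss beats a regular player who is ranked at least as high as everyone in the pocket. For (ii), let $H_u$ be the pocket of the player who eliminates $u$. This player wins $H_u$, so it serves for all $u$ with the same guessed pocket.

Conversely, assume (i) and (ii). We show by induction on height that $u$ wins the nodes of $P_u$, and that each $\nu\in K_0$ is won by the strongest player in the pockets that feed it. At an internal node of $P_u$, the opponent is either in $F$ or has boss $u$, so $u$ wins by the plan or by (i). At $\nu\in K_0$, the claim is immediate unless a child is the top of some $P_u$. In that case, $H_u$ is rooted at or feeds the other child. By (ii), the winner of that child is ranked above $u$ and beats $u$. Thus the bracket follows the plan.

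**Satisfying the seed constraints.** Call the pockets and the leaves of the runs *pieces*, and write $|H|$ for the number of leaves in a piece $H$. For $d\le h\le r-1$, the pieces of height less than $h$ are exactly those below the skeleton nodes of height $h$. An *$h$-profile* is a function $m_h$ on pieces such that

- $m_h(H)=|H|/2^h$ if $H$ has height at least $h$;
- below each skeleton node of height $h$, one piece has value $1$ and the others have value $0$.

There are at most $(q(r+1))^q$ such profiles for each $h$. Put $m_r=0$.

In a valid bracket, counting the players of tier at least $h$ in each piece gives an $h$-profile. Piece $H$ then holds $m_h(H)-m_{h+1}(H)$ players of tier $h$, and $|H|-m_d(H)$ unseeded players.

Conversely, take profiles $m_d,\dots,m_{r-1}$ and a distribution of the players among the pieces with these counts. Arrange each pocket of height $e$ so that, for $d\le h\le e$, its players of tier at least $h$ occupy its leaves divisible by $2^h$. Then (V) holds inside the pockets. It holds at skeleton nodes by the definition of a profile.

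Given $m_h$ and $m_{h+1}$, we can test by bipartite matching whether the players of tier $h$ can be distributed. Create $m_h(H)-m_{h+1}(H)$ slots in each piece $H$, and mark one of them if $H$ is a guessed pocket with $\tau(H)=h$. Reject if a count is negative or there is no slot to mark. A player in $F$ may use only its own leaf. A regular player may use a slot in a pocket whose boss beats it, and for a marked slot it must also beat the players named in (ii). We ask for a perfect matching. The unseeded players are tested in the same way, given $m_d$.

Each test involves at most two consecutive profiles, so dynamic programming over $h$ decides whether some sequence of profiles passes all tests. The total time is $(q(r+1))^{O(q)}n^{O(1)}$, which is $\alpha^{O(\alpha)}n^{O(1)}$ by (2). ∎

## 5 Fixed Seed Positions

In *fixed-position TFP*, there are $n/2$ seeds. Each has a prescribed leaf, one in every first-round match, and the organizer places only the unseeded players. The rule that maps seed numbers to leaves does not matter for our result, since a reduction can number the seeds as it wishes. In particular, the result covers the snooker rule.

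**Theorem 5.1.** *Fixed-position TFP is W[1]-hard with respect to the feedback vertex set number $k$. It can be solved in time $n^{O(k)}$ for $k\ge1$. Under ETH, it cannot be solved in time $f(k)n^{o(k)}$ for any function $f$.*

Seeded captains can no longer move, so we encode choices by the positions of unseeded hosts. Both lower bounds go through the following problem.

A *selection instance* consists of a power of two $g$, integers $\lambda,\Lambda\ge1$, a partition $J_1,\dots,J_M$ of $[g]\times[\Lambda]$, and tables of functions $b_{u,h}:\{0,1\}^\lambda\to\{0,1\}$ for $(u,h)\in[g]\times[\Lambda]$. It also includes integers $\theta_1,\dots,\theta_M$ with
$$0\le\theta_t\le S_t:=\sum_{(u,h)\in J_t}2^h.$$
A *solution* is a choice of $p_1,\dots,p_g\in\{0,1\}^\lambda$ such that
$$\sum_{(u,h)\in J_t}2^h\,b_{u,h}(p_u)\ge\theta_t\qquad\text{for all }t\in[M]. \tag{3}$$

**Lemma 5.2.** *Given a selection instance, one can construct in time $n^{O(1)}$ a fixed-position TFP instance with $n=8g\cdot2^{\lambda+\Lambda}$ players and a feedback vertex set of size $g$, in which $x$ can win if and only if there is a solution.*

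*Proof.* The bracket consists of $g$ sibling pairs of subtrees of height $\lambda+\Lambda+2$. In pair $u$, call one subtree *section $u$*, and designate one seed in the other as a *guard*.

Divide section $u$ into *cells* of height $\Lambda+2$, indexed by $p\in\{0,1\}^\lambda$. The first four leaves of a cell form its *gate*, whose two seeds are *keepers*. The rest of the cell consists of subtrees $G(u,p,h)$ of height $h+1$ for $h\in[\Lambda]$. The subtree $G(u,p,h)$ has $2^h$ unseeded leaves, and one of its seeds is designated as its *captain*. There are $g$ unseeded *hosts* $1,\dots,g$. All other players are *fillers*.

Host $u$ beats the keepers and captains of section $u$ and loses to all other non-hosts. Outcomes among hosts are arbitrary. The non-hosts are linearly ordered as follows.

1. First come the keepers, and then the guards. The strongest guard is $x$.
2. For $t=1,\dots,M$ in turn, consider the captains of all $G(u,p,h)$ with $(u,h)\in J_t$. Append those with $b_{u,h}(p)=1$, then a set $X_t$ of unseeded fillers, and then those with $b_{u,h}(p)=0$.
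3. Append the remaining fillers.

With $W=n/2-g-\sum_tS_t\ge0$, choose the sizes so that
$$|X_1|+\dots+|X_t|=W+S_1+\dots+S_{t-1}+\theta_t.$$
The right-hand side is nondecreasing in $t$ and at most $n/2-g$, so this is possible.

Suppose that each host $u$ is placed in the gate of cell $p_u$ of its section. Call the subtrees $G(u,p_u,h)$ *chosen*. There are $W$ leaves for unseeded fillers outside the chosen subtrees. Adding the unseeded leaves of the chosen subtrees whose captains precede $X_t$ gives
$$W+S_1+\dots+S_{t-1}+\sum_{(u,h)\in J_t}2^h\,b_{u,h}(p_u)$$
leaves, and these sets of leaves grow with $t$. Hence the fillers can be placed so that every chosen subtree is won by its captain if and only if (3) holds.

($\Leftarrow$) Given a solution, place the hosts and fillers in this way. Each host meets only keepers and captains in its section, so it wins the section. It then loses to a guard. Only guards remain, and $x$ wins.

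($\Rightarrow$) Suppose that $x$ wins. Every guard wins the sibling of a section and then meets the winner of that section. After this round, only guards and keepers remain. If a keeper had won a section, a keeper would go on to win the tournament. So no keeper wins a section.

At least one half of section $u$ does not contain host $u$, and that half is won by a keeper. The only non-keeper who can beat this keeper is host $u$. Thus each host wins its own section, and no section contains a second host.

The first opponent of host $u$ is a keeper or a captain. If it were a captain, the other match in the same four-leaf subtree would be between two fillers, and $u$ would lose in the second round. Hence $u$ starts in the gate of some cell $p_u$. It beats the winner of each $G(u,p_u,h)$, who must therefore be the captain. It follows that (3) holds. ∎

*Proof of Theorem 5.1.* For the upper bound, run the algorithm of Theorem 4.1, giving each seed and its prescribed leaf a positive tier of their own. After the appeal to Lemma 2.1, that proof uses tiers only as labels that players and leaves must share, together with the fact that each subtree of height $d$ has one seeded leaf.

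For the ETH bound, fix $k\ge2$ and let $g$ be the largest power of two with $g\le k$. Pad a layered formula with $N$ variables to $g\lambda$ variables, where $\lambda=\lceil N/g\rceil$, and divide them into $g$ equal groups. Let $p_u$ be an assignment to group $u$. With $\Lambda=3\lambda$, let the pairs $(u,h)$ index the occurrences of the variables in group $u$.

Let $J_t$ consist of the occurrences in clause $t$, let $b_{u,h}(p)$ be the truth value of the literal under $p$, and put $\theta_t=1$. Solutions are then exactly the satisfying assignments. Lemma 5.2 gives $n\le128k\cdot2^{8N/k}$. An algorithm with running time $f(k)n^{o(k)}$ would contradict Lemma 3.2 for a sufficiently large fixed $k$.

For W[1]-hardness, we reduce from *Grid Tiling with $\le$*. Its input consists of nonempty sets $A_{i,j}\subseteq[m]^2$ for $i,j\in[\kappa]$. The task is to select a pair from each set so that first coordinates do not decrease from $(i,j)$ to $(i+1,j)$, and second coordinates do not decrease from $(i,j)$ to $(i,j+1)$. This problem is W[1]-hard with respect to $\kappa$ [Marx and Sidiropoulos, 2014; Cygan et al., 2015, Chapter 14].

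Let $\beta=\lceil\log(m+1)\rceil$, $\lambda=2\beta$, and $\Lambda=4\beta$, and let $g$ be the smallest power of two with $g\ge\kappa^2$. Give each grid position $(i,j)$ its own index $u\in[g]$, and let $p_u$ select a pair through a surjection $\{0,1\}^\lambda\to A_{i,j}$. Color the inequality between $(i,j)$ and $(i+1,j)$ with $i\bmod2$, and the one between $(i,j)$ and $(i,j+1)$ with $2+(j\bmod2)$. The inequalities at any one position have distinct colors.

Consider an inequality $z\le z'$ of color $e$, where $z$ is selected by $p_u$ and $z'$ by $p_{u'}$. Its set $J_t$ consists of the pairs $(u,h)$ and $(u',h)$ with $e\beta<h\le(e+1)\beta$. Let the corresponding values $b_{u,h}$ and $b_{u',h}$ be the binary digits of $2^\beta-1-z$ and of $z'$, respectively, least significant first. The left-hand side of (3) is then $2^{e\beta+1}(2^\beta-1-z+z')$. With $\theta_t=2^{e\beta+1}(2^\beta-1)$, condition (3) says exactly that $z\le z'$.

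Put all unused pairs in one further set, with zero functions and threshold $0$. Lemma 5.2 gives an equivalent instance with $n=O(\kappa^2m^6)$ and $k\le2\kappa^2$. ∎

## 6 Conclusion and Future Work

We have examined how far the algorithmic agreement between seeded and non-seeded TFP extends. It holds for the feedback arc set number and fails for the indegree of the favorite unless P = NP. For the feedback vertex set number $k$, seeds cost a factor of $s^{O(k)}$, and under ETH this exponent cannot be reduced to $o(k)$.

Two questions remain. First, our W[1]-hardness result needs fixed positions, while the lower bound for ordinary seeding relies on ETH. We do not know whether the problem is W[1]-hard under ordinary seeding as well. Second, our hard instances award seeds to some very weak players. It would be interesting to determine how closely the seeding must follow the ranking for fixed-parameter tractability to return.
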